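\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\DA}{\textup{\texttt{DA}}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\NR}{W^{\mathrm{NR}}}

\title{Many for One in Quadratic Time:\\ Two-Sided Manipulation with Accomplices Who Keep Their Partners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{pair manipulation} of the men-proposing deferred acceptance algorithm, a woman and a male accomplice reorder their lists so that she gets a better partner while he keeps his own. For $n$ men and $n$ women with complete strict lists, Hosseini, Umar, and Vaish (2022) computed an optimal pair manipulation in $\O(n^5)$ time. We reduce this to $\O(n^2)$ and show that $\Omega(n^2)$ probes of the lists are necessary. Our algorithm has the same running time when the woman misreports together with \emph{any set of men and women}, provided that these accomplices must keep their partners. If the accomplices may also gain, deciding whether she can improve is NP-complete.

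We also settle two open questions about pairs: an optimal pair manipulation can always be chosen so that both lists are \emph{inconspicuous} and every blocking pair contains the accomplice. Finally, for a single accomplice who keeps his partner and helps all women, we find an optimal strategy with the fewest pushed-up women in $\O(n^2)$ time, improving on $\O(n^4)$.
\end{abstract}

\section{Introduction}

The \emph{deferred acceptance} (\DA) algorithm of \citet{GS62} is the standard way to compute a stable matching between two sides of a market, conventionally called men and women. When the men propose, no man can gain by misreporting on his own \citep{DF81,R82}. A woman sometimes can, even if she is only allowed to reorder her list \citep{TST01}.

\paragraph{Manipulation with an accomplice.}
A man who cannot help himself may still be able to help a woman at no cost to himself \citep{BH19,HUV21}. \citet{HUV22} studied two forms of such help. In the \emph{two for one} (or \emph{pair}) model, the man and the woman both misreport, and they can achieve more together than either can alone. In the \emph{one for all} model, only the man misreports, and he acts for all women at once.

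Their algorithm for pairs runs \DA{} on $\O(n^3)$ candidate strategies and takes $\O(n^5)$ time. They asked whether optimal pair manipulation is \emph{inconspicuous}, meaning that each of the two agents promotes at most one entry of a true list. They also asked whether it is \emph{$m$-stable}, meaning that every blocking pair contains the accomplice $m$.

\paragraph{From pairs to coalitions.}
The same paper proposes the study of arbitrary coalitions of men and women. Enumeration is unsuitable here, because the number of joint strategies is exponential in the size of the coalition. We search over outcomes instead. When the accomplices keep their partners, at most $n$ matchings need to be considered, and a single extended run of \DA{} produces all of them.

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Model} & \textbf{Question} & \citet{HUV22} & \textbf{This paper}\\
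\midrule
Two for one & Optimal strategy & $\O(n^5)$ & $\Theta(n^2)$\\
 & Inconspicuous optimum exists? & Open & Yes\\
 & $m$-stable optimum exists? & Open & Yes\\
Many for one & Optimal strategy & --- & $\Theta(n^2)$\\
One for all & Optimal strategy & $\O(n^3)$ & $\Theta(n^2)$\\
 & Minimum optimal push up set & $\O(n^4)$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\caption{Earlier and new results. In every row, the accomplices must keep their partners.}
\label{tab:summary}
\end{table}

\paragraph{Our contributions.}
Throughout, lists are complete and strict, and a misreport is a permutation of the true list. Table~\ref{tab:summary} gives an overview.
\begin{itemize}
\item \textbf{Many for one}: Suppose a woman misreports together with an arbitrary set of accomplices from both sides, all of whom must keep their partners. We find an optimal joint strategy in $\O(n^2)$ time, whatever the number of accomplices (Theorem~\ref{thm:main}). Pair manipulation is a special case.
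\item \textbf{Two for one}: Some optimal pair manipulation is both inconspicuous and $m$-stable. The accomplice only needs to move either his own partner or the beneficiary to the top of his list (Theorem~\ref{thm:pair}). Other optimal strategies can fail to be $m$-stable (Remark~\ref{rem:unstable}).
\item \textbf{One for all}: A minimum optimal push up set can be found in $\O(n^2)$ time (Theorem~\ref{thm:all}).
\item \textbf{Lower bounds}: These running times are optimal, even for randomized algorithms (Theorem~\ref{thm:lower}). If accomplices are only required to be no worse off, the many for one problem is NP-complete, even when all accomplices are men (Theorem~\ref{thm:hard}).
\end{itemize}

\paragraph{Related Work.}
For a woman acting alone, \citet{TST01} gave a polynomial-time algorithm, and \citet{VG17} showed that she can manipulate optimally by promoting one man to the position just below her new partner. We reuse that form of list. \citet{H06} studied coalitions of men, and \citet{SDT21} studied coalitions of women that preserve stability. More recently, \citet{HLP25} considered equilibria among accomplices who do not coordinate. We know of no earlier improvement on the $\O(n^5)$ bound for pairs.

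The work closest in technique is that of \citet{KM09,KM10}. They fix all men's lists and decide in polynomial time whether a set of women can obtain prescribed partners, using reachability in a \emph{suitor graph}. This already gives a polynomial-time algorithm for our problem when no accomplice is a man. Our graph extends theirs to men who misreport. Our candidate matchings come from letting one woman repeatedly reject her partner, an idea due to \citet{MW71} and \citet{KMP90}. The new steps are to show that these candidates suffice for two-sided coalitions, that one path decides each candidate, and that all candidates can be tested together in quadratic time.

For the one for all model, we use the description of a proposer's menu by \citet{GHT23}. Quadratic lower bounds for finding a stable matching are due to \citet{NH90} and \citet{GNOR19}. Our lower bound holds even when the \DA{} matching is given.

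\section{Preliminaries}

\paragraph{Problem instance.}
There are sets $M$ of men and $W$ of women, each of size $n$. In the true \emph{profile} $\succ$, each agent $i$ has a strict order $\succ_i$ on the whole opposite side. Preferences are the true ones unless another profile is named. All matchings are perfect unless stated otherwise, and $\alpha(i)$ is the partner of $i$ in $\alpha$. We write $\alpha\succeq_M\beta$ if every man weakly prefers $\alpha$ to $\beta$. Running times refer to the word RAM.

\paragraph{Stability and deferred acceptance.}
A man $q$ and a woman $y$ \emph{block} $\alpha$ if $y\succ_q\alpha(q)$ and $q\succ_y\alpha(y)$. A matching that no pair blocks is \emph{stable}. In \DA, men propose down their lists, and each woman holds the best proposal she has received and rejects the others.

\begin{proposition}[\citealp{GS62,MW71}]\label{prop:da}
For every profile $\succ'$, the matching $\DA(\succ')$ is independent of the order of proposals. With respect to $\succ'$, it is stable, and every man weakly prefers it to every stable matching.
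\end{proposition}

We reserve $\mu$ for the truthful outcome $\DA(\succ)$.

\paragraph{Runner-up graph.}
Given a profile $\succ'$ and a matching $\alpha$, a man $q$ is an \emph{admirer} of $y$ at $(\succ',\alpha)$ if $y\succ'_q\alpha(q)$. The \emph{runner-up graph} $H(\succ',\alpha)$ has vertex set $W$. A woman $y$ with admirers has one outgoing arc, $y\to\alpha(q)$, where $q$ is her favorite admirer under $\succ'_y$. A woman without admirers is a sink. Paths may have length zero. The next statement is a form of the standard theory of rotations \citep{GI89}.

\begin{proposition}\label{prop:graph}
Let $\alpha$ be stable with respect to $\succ'$, and let $\delta=\DA(\succ')$.
\begin{enumerate}
\item[(a)] If $y$ reaches a sink in $H(\succ',\alpha)$, then $\delta(y)=\alpha(y)$.
\item[(b)] We have $\delta=\alpha$ if and only if $H(\succ',\alpha)$ is acyclic.
\end{enumerate}
\end{proposition}

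\paragraph{Joint manipulation.}
Fix a \emph{beneficiary} $w\in W$ and sets of \emph{accomplices} $A\subseteq M$ and $B\subseteq W\setminus\{w\}$. Agents outside $A\cup B\cup\{w\}$ are \emph{honest}. A \emph{manipulation} is a profile $\succ'$ in which all honest agents report their true lists, and its \emph{outcome} is $\DA(\succ')$. Pair manipulation is the case $A=\{m\}$, $B=\emptyset$.

\paragraph{No-regret assumption.}
A manipulation is \emph{feasible} if every accomplice has the same partner in its outcome as in $\mu$. A man is \emph{attainable} if some feasible manipulation matches him with $w$. A feasible manipulation is \emph{optimal} if it gives $w$ her favorite attainable man. For pairs, this is the problem solved by \citet{HUV22}. As they note, it makes no difference there whether $m$ is allowed to gain, since he can gain only if $w$ loses \citep{H07}. For larger coalitions it does make a difference (see Section~\ref{sec:lower}).

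\paragraph{Inconspicuousness and $m$-stability.}
A list is \emph{inconspicuous} if it is the true list with at most one entry moved upward. A matching is \emph{$m$-stable} if every pair that blocks it under the true preferences contains $m$.

\medskip
Proofs that do not appear in the main text are given in full in the Appendix.

\section{Many for One: Helping a Single Woman Through a Coalition}\label{sec:many}

We begin with an example of how an accomplice can help.

\begin{example}[\textbf{The accomplice as a temporary partner}]\label{ex:main}
In the following profile, dots stand for the remaining agents in any order.
\[
\begin{array}{rl@{\qquad\qquad}rl}
m: & u\ \cdots & u: & p\ \ m\ \cdots\\
a: & w\ \ y\ \cdots & w: & q\ \ p\ \ a\ \cdots\\
p: & y\ \ w\ \ u\ \cdots & y: & a\ \ p\ \cdots\\
q: & x\ \ w\ \ z\ \cdots & x: & r\ \ m\ \ q\ \cdots\\
r: & z\ \ x\ \cdots & z: & q\ \ r\ \cdots
\end{array}
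\]
Every man gets his first choice in $\mu$, so $w$ receives one proposal and can do nothing alone. Suppose that $m$ reports $(w,u,\dots)$ and $w$ reports $(q,p,m,a,r)$. Then $w$ rejects $a$ in favor of $m$. Next, $a$ displaces $p$ at $y$, and $p$ displaces $m$ at $w$. Finally, $m$ goes to $u$. Thus $p$ is attainable.
\end{example}

If $\mu(w)\in A$, then truthful reporting is optimal, so we assume $\mu(w)\notin A$ from now on. Call a couple of $\mu$, and both of its members, \emph{frozen} if it contains an accomplice. All other agents are \emph{free}. Thus $w$ is free, and every other free agent is honest.

\subsection{Which Matchings Can the Coalition Induce?}

A matching is \emph{admissible} if it contains all frozen couples and no two honest agents block it. The outcome of every feasible manipulation is admissible. The converse can fail, because \DA{} may finish before it gets to the intended matching.

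Let $\alpha$ be admissible. A \emph{suitor} of $y$ in $\alpha$ is an \emph{honest} man $q$ with $y\succ_q\alpha(q)$. Let $s_\alpha(y)$ be her favorite suitor under her true list. A woman without suitors is a \emph{root}. The graph $G(\alpha)$ has vertex set $W$ and the following arcs.
\begin{itemize}
\item An honest woman $y$ has the single arc $y\to\alpha(s_\alpha(y))$, or no arc if she is a root.
\item A woman $y\in B\cup\{w\}$ has an arc to every $y'\ne y$ such that $\alpha(y')$ is a suitor of $y$ or belongs to $A$.
\end{itemize}
The second rule lists the runners-up that a woman of the coalition can arrange to have. She can promote any suitor, and any man in $A$ can propose to her on the way to his own partner.

\begin{lemma}\label{lem:necessary}
If $\beta$ is the outcome of a feasible manipulation, then $w$ reaches a root in $G(\beta)$.
\end{lemma}

\begin{lemma}\label{lem:realize}
If $\alpha$ is admissible and every woman reaches a root in $G(\alpha)$, then a feasible manipulation with outcome $\alpha$ can be computed in $\O(n^2)$ time.
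\end{lemma}

The next lemma describes the part of the graph that survives when the men become better off. We use it for the correctness of our algorithm, for its running time, and for inconspicuousness.

\begin{lemma}\label{lem:persist}
Let $\alpha\succeq_M\beta$ be admissible, and let $\Delta=\{y\in W:\alpha(y)\neq\beta(y)\}$.
\begin{enumerate}
\item[(a)] No woman in $\Delta$ is a root of $G(\beta)$. If $y\in\Delta$ does not block $\alpha$ with any honest man, then $\beta(s_\beta(y))\in\Delta$.
\item[(b)] Every root of $G(\beta)$ is a root of $G(\alpha)$. Every arc of $G(\beta)$ whose head is outside $\Delta$ is an arc of $G(\alpha)$.
\item[(c)] Let $P$ be a path to a root in $G(\beta)$ on which $w$ occurs only as the first vertex, if at all. Then no vertex of $P$ other than $w$ is in $\Delta$, and $P$ is a path to a root in $G(\alpha)$.
\end{enumerate}
\end{lemma}

\subsection{Computing an Optimal Joint Strategy}

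Lemma~\ref{lem:persist} suggests that, for each possible partner of $w$, we should look at the admissible matching that is best for the men. Algorithm~\ref{alg:chain} finds these matchings. In it, the frozen couples stay together and only free men propose. To prevent frozen honest men from blocking, we define the \emph{floor} of a free woman $y$ as her favorite frozen honest man $f$ with $y\succ_f\mu(f)$, if there is one.

\begin{algorithm}[t]
\small
\caption{Generating the candidate matchings (all comparisons use the true lists)}
\label{alg:chain}
\begin{algorithmic}[1]
\State $j\gets0$; no free man is held
\Loop
  \If{every free man is held}
    \State record the held pairs and the frozen couples as $\alpha_j$, and set $p_j\gets\alpha_j(w)$
    \State $w$ rejects $p_j$ and holds nobody; $j\gets j+1$
  \Else
    \State choose a free man $q$ who is not held; \textbf{stop} if his list is exhausted
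    \State $q$ proposes to the next woman $y$ on his list
    \If{$y$ is frozen and honest, and $q\succ_y\mu(y)$}
      \State \textbf{stop}
    \ElsIf{$y$ is frozen, or has a floor whom she prefers to $q$}
      \State $y$ rejects $q$
    \Else
      \State $y$ holds the better of $q$ and her current man (if any), and rejects the other
    \EndIf
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:chain}
Algorithm~\ref{alg:chain} records admissible matchings $\alpha_0\succeq_M\dots\succeq_M\alpha_k$, where $0\le k<n$ and the men $p_0,\dots,p_k$ are distinct. Moreover:
\begin{enumerate}
\item[(a)] We have $\alpha_0\succeq_M\mu$ and $\mu(w)\succeq_w p_0$, and $w$ does not block $\alpha_0$ with any honest man.
\item[(b)] If $\beta$ is admissible and $\beta(w)\succ_w\mu(w)$, then $\beta(w)=p_j$ and $\alpha_j\succeq_M\beta$ for some $j\geq1$.
\item[(c)] Every suitor of $w$ in $\alpha_j$ whom she prefers to $\mu(w)$ is one of $p_1,\dots,p_{j-1}$.
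\end{enumerate}
\end{lemma}

Lemma~\ref{lem:necessary} provides a path from $w$ only, whereas Lemma~\ref{lem:realize} needs a path from every woman. The following lemma closes this gap. Its proof shows that a woman without such a path would force a cycle in the runner-up graph of the truthful outcome.

\begin{lemma}\label{lem:notrap}
If $p_j\succ_w\mu(w)$, then every woman reaches $w$ or a root in $G(\alpha_j)$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $w$ misreport together with any sets $A\subseteq M$ and $B\subseteq W\setminus\{w\}$ of accomplices who must keep their partners. In $\O(n^2)$ time, one can compute all attainable men whom $w$ prefers to $\mu(w)$, and an optimal manipulation such that every pair blocking its outcome contains an accomplice. In particular, $\O(n^2)$ time suffices for optimal pair manipulation.
\end{theorem}

\begin{proof}
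\emph{Characterization.} We claim that, for every man $p\succ_w\mu(w)$,
\begin{equation}\label{eq:char}
p\text{ is attainable}\iff p=p_j\text{ for some $j$ such that $w$ reaches a root in }G(\alpha_j).
\end{equation}
Suppose that a feasible manipulation has outcome $\beta$ with $\beta(w)=p$. By Lemma~\ref{lem:chain}(b), $p=p_j$ and $\alpha_j\succeq_M\beta$ for some $j$. By Lemma~\ref{lem:necessary}, there is a simple path from $w$ to a root in $G(\beta)$. By Lemma~\ref{lem:persist}(c), it is also such a path in $G(\alpha_j)$. Conversely, if $w$ reaches a root in $G(\alpha_j)$, then every woman does so by Lemma~\ref{lem:notrap}, and Lemma~\ref{lem:realize} applies.

If no man $p\succ_w\mu(w)$ passes the test in \eqref{eq:char}, we return the true profile, whose outcome is stable. Otherwise, we take $w$'s favorite $p_j$ among those who pass and apply Lemma~\ref{lem:realize} to $\alpha_j$.

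\emph{Blocking pairs.} For this choice of $j$,
\begin{equation}\label{eq:best}
w\text{ prefers $p_j$ to all of her suitors in }\alpha_j.
\end{equation}
Indeed, a better suitor would be some $p_i$ with $i<j$, by Lemma~\ref{lem:chain}(c). By Lemma~\ref{lem:persist}(c), $w$ reaches a root in $G(\alpha_i)$. So $p_i$ would pass the test, contrary to the choice of $p_j$. Together with admissibility, \eqref{eq:best} shows that every blocking pair contains an accomplice.

\emph{Running time.} We compute $\mu$, the rank tables, and the floors in $\O(n^2)$ time. Algorithm~\ref{alg:chain} makes at most $n^2$ proposals, each in constant time. When $\alpha_j$ is recorded, the suitors of $y$ are the free men she has rejected so far and the frozen honest men who prefer her to their partners. We can therefore maintain her favorite suitor in constant time per rejection, and store $\alpha_j$ and $s_{\alpha_j}$ in $\O(n)$ time per record.

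Let $Z_j$ be the set of women who reach a root in $G(\alpha_j)$ along a path that avoids $w$. Then $w$ reaches a root if and only if she is a root or has an arc into $Z_j$. Given $Z_j$, this takes $\O(n)$ time to check. By Lemma~\ref{lem:persist}(c), $Z_{j+1}\subseteq Z_j$, and each woman in $Z_{j+1}$ has the same partner in $\alpha_{j+1}$ and $\alpha_j$.

We compute $Z_k,Z_{k-1},\dots,Z_0$ in this order by marking women, and we never remove a mark. In round $j$, we mark all roots other than $w$ and search backward from all marked women, never marking $w$. Honest women have at most $n$ arcs in total, so building and traversing their reversed arcs costs $\O(n)$ per round. For the arcs leaving $B$, we scan $B$ once for each woman $y$, in the round in which $y$ is first marked, and mark every $b\in B$ with an arc to $y$. Whether this arc exists depends only on the partner of $y$, who stays the same in all remaining rounds. Hence one scan is enough, and round $j$ ends with exactly $Z_j$ marked. There are at most $n$ rounds and at most $n$ scans, so the total time is $\O(n^2)$.
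\end{proof}

\section{Two for One: One Promotion Each Is Enough}\label{sec:pair}

Let $A=\{m\}$, $B=\emptyset$, and $u=\mu(m)$. The list that Lemma~\ref{lem:realize} constructs for $m$ has the form $(u,\dots)$ or $(w,u,\dots)$. The first needs one promotion, but the second may need two.

The second form arises when the path from $w$ to a root starts with the arc $w\to u$. We show that the rest of this path is then already present under truthful reporting. Consequently, $m$ has no need to withdraw his true proposals, and it is enough for him to promote $w$.

\begin{theorem}\label{thm:pair}
For every pair $(m,w)$, an optimal pair manipulation in which both lists are inconspicuous can be computed in $\O(n^2)$ time. Unless truthful reporting is optimal, it can be chosen so that one of the following holds:
\begin{enumerate}
\item[(i)] $m$ only moves $\mu(m)$ to the top of his list, and the outcome is $m$-stable; or
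\item[(ii)] $m$ only moves $w$ to the top of his list, and the outcome is stable under the true preferences.
\end{enumerate}
\end{theorem}

Full stability cannot be guaranteed in general \citep[Example~5]{HUV22}. The guarantee of $m$-stability also depends on choosing the right optimal strategy.

\begin{remark}\label{rem:unstable}
In Example~\ref{ex:main}, Algorithm~\ref{alg:chain} records $p_0=a$ and $p_1=p$, and it stops when $p$ proposes to $u$. So $p$ is the best attainable man. Now let $m$ report $(w,x,u,\dots)$ and let $w$ report $(p,m,a,\dots)$. The outcome consists of $(m,u)$, $(a,y)$, $(p,w)$, $(q,z)$, and $(r,x)$. This manipulation is optimal, but $(q,w)$ blocks its outcome.
\end{remark}

\section{One for All: A Smallest Optimal Strategy}\label{sec:all}

In this section only $m$ misreports, and he must keep $u=\mu(m)$. For a set $Y$ of women below $u$ in his list, let $\succ^Y$ be the profile in which he \emph{pushes up} $Y$, that is, moves these women above $u$. Let $\NR$ be the set of women $y$ below $u$ such that $m$ keeps $u$ under $\succ^{\{y\}}$. We use two known results.

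\begin{proposition}[{\citealp[Lemmas~3 and~4, Theorem~2]{HUV22}}]\label{prop:huv}
The man $m$ keeps $u$ under $\succ^Y$ if and only if $Y\subseteq\NR$. Every woman weakly prefers $\mu^*=\DA(\succ^{\NR})$ to the outcome of any list with which $m$ keeps $u$.
\end{proposition}

\begin{proposition}[{\citealp[Theorem~3.2]{GHT23}}]\label{prop:menu}
Run women-proposing deferred acceptance on the market without $m$. Define the \emph{menu} of $m$ as the set of women who end up unmatched or prefer $m$ to the partner they get. Whatever list $m$ reports, \DA{} matches him with the first woman on that list who is in his menu.
\end{proposition}

An \emph{optimal one-for-all strategy} is a list with outcome $\mu^*$. A \emph{minimum optimal push up set} is a smallest $Y$ with $\DA(\succ^Y)=\mu^*$.

\begin{theorem}\label{thm:all}
A minimum optimal push up set, and hence an optimal one-for-all strategy, can be computed in $\O(n^2)$ time.
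\end{theorem}

\begin{proof}
By Proposition~\ref{prop:menu}, $\NR$ consists of the women below $u$ who are not in the menu. So $\NR$ and $\mu^*$ can be computed in $\O(n^2)$ time. By Proposition~\ref{prop:huv}, we need only consider $Y\subseteq\NR$. Every admirer at $(\succ^Y,\mu^*)$ is an admirer of the same woman at $(\succ^{\NR},\mu^*)$, so $\mu^*$ is stable with respect to $\succ^Y$. By Proposition~\ref{prop:graph}, $Y$ yields $\mu^*$ if and only if $H_Y=H(\succ^Y,\mu^*)$ is acyclic.

Call $y\in\NR$ \emph{effective} if she prefers $m$ to all of her admirers at $(\succ,\mu^*)$. In $H_Y$, the effective members of $Y$ point to $u$, and all other women have the same arcs as in $H_\emptyset$. Since $H_{\NR}$ is acyclic, its path from $u$ to a sink contains no effective woman. This path therefore leads to a sink in every $H_Y$, and $u$ lies on no cycle of any $H_Y$. It follows that the cycles of $H_Y$ are exactly the cycles of $H_\emptyset$ that contain no effective member of $Y$.

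Taking $Y=\NR$ shows that every cycle of $H_\emptyset$ contains an effective woman. These cycles are vertex-disjoint, so choosing one effective woman from each gives a minimum optimal push up set. This takes $\O(n^2)$ time.
\end{proof}

The cycles have length at least two and avoid $u$. The proof thus also recovers the bound $\lfloor (n-1)/2\rfloor$ of \citet{HUV22} on the size of this set.

\section{Lower Bounds}\label{sec:lower}

The input has $\Theta(n^2)$ entries, but an algorithm might conceivably avoid reading most of them. The next result rules this out. A \emph{probe} returns either the agent in a given position of a given list, or the position of a given agent in a given list.

\begin{theorem}\label{thm:lower}
A randomized algorithm that finds an optimal pair manipulation with probability at least $2/3$ on every instance makes $\Omega(n^2)$ probes in expectation on some instance, even if it is given $\mu$. The same holds for finding an optimal one-for-all strategy.
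\end{theorem}

Several men who misreport together can make some of their number better off without harming the rest \citep{H06}. It is therefore natural to ask whether Theorem~\ref{thm:main} extends to accomplices who may gain. It does not, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Given a profile, a woman $w$, and a set $A\subseteq M$, it is NP-complete to decide whether $A\cup\{w\}$ has a manipulation whose outcome $\beta$ satisfies $\beta(w)\succ_w\mu(w)$ and $\beta(q)\succeq_q\mu(q)$ for all $q\in A$.
\end{theorem}

\section{Concluding Remarks}

When accomplices keep their partners and the beneficiary may misreport, finding an optimal joint strategy costs asymptotically no more than running \DA{} once. For a pair, one promotion in each list is enough.

Several questions remain. Theorem~\ref{thm:main} finds the best single accomplice for a given woman in $\O(n^3)$ time, and we do not know whether $\O(n^2)$ is possible. The reduction behind Theorem~\ref{thm:hard} uses many accomplices, which leaves open whether that problem is fixed-parameter tractable in their number. It would also be useful to understand two-sided coalitions with several beneficiaries.

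\clearpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:graph}}

\begin{proof}
All preferences in this proof are those of $\succ'$.

(a) Let $\Delta$ be the set of women whose partners in $\alpha$ and $\delta$ differ, and let $y\in\Delta$. By Proposition~\ref{prop:da}, $\delta(y)$ is an admirer of $y$ at $(\succ',\alpha)$. So her favorite admirer $q$ satisfies $q\succeq'_y\delta(y)$. Stability of $\delta$ gives $\delta(q)\succeq'_q y\succ'_q\alpha(q)$, and hence $\alpha(q)\in\Delta$. Thus $\Delta$ contains no sink and no arc leaves it.

(b) If the graph is acyclic, every woman reaches a sink, and (a) applies. If it has a cycle, give each woman on the cycle her favorite admirer and keep all other pairs. We call this \emph{rotating} the cycle. It produces a matching in which some men are better off and none is worse off, so no woman gains an admirer. A woman off the cycle still prefers her partner to all of her admirers. So does a woman on the cycle, by the choice of her new partner. The new matching is therefore stable, and $\alpha\neq\delta$ by Proposition~\ref{prop:da}.
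\end{proof}

\section{Omitted Material from Section~\ref{sec:many}}

\subsection{Proof of Lemma~\ref{lem:necessary}}

\begin{proof}
Let $\succ'$ be the manipulation. By Proposition~\ref{prop:graph}, $H(\succ',\beta)$ contains a path from $w$ to a sink. This sink has no admirers, so she is a root of $G(\beta)$.

Consider an arc $y\to\beta(q)$ of the path. If $q$ is honest, then he is a suitor of $y$, and he is her favorite suitor if she is honest too. In either case the arc belongs to $G(\beta)$. If every arc of the path is of this kind, we are done. Otherwise, take the last arc with $q\in A$. Its head is $\mu(q)\neq w$, and $G(\beta)$ contains the arc $w\to\mu(q)$. Follow this arc and then the rest of the path.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:realize}}

\begin{proof}
Build $G(\alpha)$ and run a breadth-first search backward from the roots, in $\O(n^2)$ time. For each non-root $y$, let $y\to\alpha(t(y))$ be the first arc of a shortest path to the set of roots. The chosen arcs form an acyclic graph.

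Each $y\in B\cup\{w\}$ reports $\alpha(y)$ first and, unless she is a root, $t(y)$ second. Each $a\in A$ reports first the women $y$ with $t(y)=a$, all of whom are in $B\cup\{w\}$, and then $\mu(a)$. Complete the lists arbitrarily and call the profile $\succ'$.

The admirers of $y$ at $(\succ',\alpha)$ are her suitors, together with $t(y)$ if he is defined and belongs to $A$. An honest woman thus has only honest admirers, and she prefers her partner to them by admissibility. Every other woman has her reported first choice. So $\alpha$ is stable with respect to $\succ'$. The graph $H(\succ',\alpha)$ consists exactly of the chosen arcs, so $\DA(\succ')=\alpha$ by Proposition~\ref{prop:graph}. The manipulation is feasible because $\alpha$ contains the frozen couples.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:persist}}

\begin{proof}
The women in $\Delta$ and their partners in both matchings are free. So all of them except $w$ are honest.

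(a) If $y\in\Delta$, then $\alpha(y)$ is a suitor of $y$ in $\beta$. Thus $y$ is not a root, and $s=s_\beta(y)$ satisfies $s\succeq_y\alpha(y)$. If $(s,y)$ does not block $\alpha$, then $\alpha(s)\succeq_s y\succ_s\beta(s)$, so $\beta(s)\in\Delta$.

(b) Since $\alpha\succeq_M\beta$, every suitor of a woman in $\alpha$ is also her suitor in $\beta$. This proves the claim about roots. Now let $y\to y'$ be an arc of $G(\beta)$ with $y'\notin\Delta$, and let $q=\beta(y')=\alpha(y')$. If $q\in A$, then $y\in B\cup\{w\}$ and the arc is in $G(\alpha)$ by definition. Otherwise $q$ is a suitor of $y$ in both matchings. If he is her favorite suitor in $\beta$, then he is also her favorite in the smaller set of suitors in $\alpha$. So the arc is again in $G(\alpha)$.

(c) Suppose that a vertex $y\neq w$ of $P$ lies in $\Delta$. She is honest, so by (a) and the admissibility of $\alpha$, she is not a root and her only arc leads into $\Delta$. The next vertex of $P$ is again different from $w$. Repeating the argument puts the last vertex of $P$ in $\Delta$, which contradicts (a). The remaining claim follows from (b).
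\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
Each man moves down his list and proposes to each woman at most once. So the algorithm stops, the recorded matchings are ordered as claimed, and the men $p_j$ are distinct.

\emph{Admissibility.} Let $q$ and $y$ be honest, with $y\succ_q\alpha_j(q)$. We show that $y$ prefers $\alpha_j(y)$ to $q$. First let $y$ be frozen. If $q$ is frozen, the claim follows from the stability of $\mu$. If $q$ is free, it holds because he proposed to $y$ and the algorithm did not stop. Now let $y$ be free. She holds only men above her floor, and she gives up a man only for a better one. So she prefers $\alpha_j(y)$ to her frozen suitors and to all men she has rejected. The same argument applies to $w$ when $j=0$.

\emph{An invariant.} Let $\beta$ be any admissible matching. We claim the following.
\begin{quote}
$(*)$ As long as $w$ has not rejected $\beta(w)$, no free man is rejected by his partner in $\beta$, and the algorithm does not stop.
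\end{quote}
Consider the first step that violates $(*)$. Up to and including that step, every proposal of a man $q$ to a woman $y$ satisfies $y\succeq_q\beta(q)$, and no list is exhausted. If the algorithm stops at a proposal of $q$ to a frozen honest woman $y$, then $q\succ_y\mu(y)=\beta(y)$, so $(q,y)$ blocks $\beta$. The only other possibility is that a free woman $y\ne w$ rejects $\beta(y)$. She then prefers her floor or another proposer to $\beta(y)$, and that man blocks $\beta$ with her. In each case two honest agents block $\beta$, a contradiction.

\emph{Part (a).} Apply $(*)$ to $\beta=\mu$. Until $w$ rejects $\mu(w)$, every man $q$ who proposes to her has $w\succeq_q\mu(q)$. Stability of $\mu$ then gives $\mu(w)\succeq_w q$. It also shows that her floor, if she has one, is below $\mu(w)$. Hence she cannot reject $\mu(w)$ before the first record. By $(*)$, the matching $\alpha_0$ is recorded and $\alpha_0\succeq_M\mu$. Moreover, no man whom $w$ prefers to $\mu(w)$ has proposed to her by then, so $\mu(w)\succeq_w p_0$. The claim about blocking was shown above.

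\emph{Parts (b) and (c).} Whenever a proposal is made after the first record, the proposer is the only free man who is not held, and $w$ is the only free woman who holds nobody. If the proposal goes to $w$ and she prefers the proposer to $\mu(w)$, then she accepts it and a record follows at once. Thus every man above $\mu(w)$ who ever proposes to $w$ is recorded as some $p_j$ with $j\geq1$.

Let $\beta$ be as in (b). The algorithm stops, so by $(*)$ the woman $w$ rejects $\beta(w)$ at some point. Hence $\beta(w)=p_j$ for some $j\geq1$. The matching $\alpha_j$ is recorded before this rejection, so $(*)$ gives $\alpha_j\succeq_M\beta$.

A suitor as in (c) is not frozen, since he would then block $\mu$ with $w$. So he proposed to $w$ and was rejected before $\alpha_j$ was recorded. He is therefore $p_i$ for some $1\le i<j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:notrap}}

We first adapt the classical fact that men and women have opposite preferences between stable matchings \citep{GI89}.

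\begin{lemma}\label{lem:split}
Let $\alpha$ be admissible with $\alpha(w)\succ_w\mu(w)$. Let $M^-$ and $M^+$ be the sets of men who are worse off and better off, respectively, in $\alpha$ than in $\mu$. Put $X=\mu(M^-)$ and $Y=\mu(M^+)$. Then $X=\alpha(M^-)$ and $Y=\alpha(M^+)$. The women in $X$ strictly prefer $\alpha$, and the women in $Y$ strictly prefer $\mu$. In particular, $w\in X$.
\end{lemma}

\begin{proof}
All agents whose partners differ are free. Let $q\in M^-$ and $y=\mu(q)$. Then $\alpha(y)\succ_y q$, by assumption if $y=w$ and by admissibility otherwise. Since $(\alpha(y),y)$ does not block $\mu$, we get $\alpha(y)\in M^-$. Thus $X\subseteq\alpha(M^-)$, and the two sets have the same size, so they are equal.

The remaining women whose partners differ form both $\mu(M^+)$ and $\alpha(M^+)$. If $y$ is one of them, then $\alpha(y)$ prefers her to his partner in $\mu$. By the stability of $\mu$, she prefers $\mu(y)$ to $\alpha(y)$.
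\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:notrap}]
Write $\alpha=\alpha_j$ and use the notation of Lemma~\ref{lem:split}. Let $K$ be the set of women who reach neither $w$ nor a root in $G(\alpha)$, and suppose that $K\neq\emptyset$. No arc of $G(\alpha)$ leaves $K$, and every woman in $K$ has a suitor and hence an outgoing arc.

\emph{Step 1: No cycle of $G(\alpha)$ consists only of honest women.} The partners of the women on such a cycle would be honest as well. Rotate the cycle by giving each of its women her favorite suitor, and call the result $\beta$. The accomplices and $w$ keep their partners, no woman gains a suitor, and every honest woman prefers her partner in $\beta$ to her remaining suitors. So $\beta$ is admissible and $\beta(w)=p_j$. Since the men $p_i$ are distinct, Lemma~\ref{lem:chain}(b) gives $\alpha\succeq_M\beta$. But the men on the cycle strictly prefer $\beta$, a contradiction.

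\emph{Step 2: $\mu(A)\subseteq K$.} The set $K$ contains a cycle and does not contain $w$. By Step 1, it contains a woman $b\in B$. She has an arc to every woman in $\mu(A)\setminus\{b\}$.

\emph{Step 3: $K\cap X=\emptyset$.} Let $y\in K\cap X$. She is free and different from $w$, so she is honest. The man $\mu(y)\in M^-$ is her suitor in $\alpha$, so $s=s_\alpha(y)$ satisfies $s\succeq_y\mu(y)$. Stability of $\mu$ gives $\mu(s)\succeq_s y\succ_s\alpha(s)$. Thus $s\in M^-$, and the arc of $y$ leads to $\alpha(s)\in K\cap X$. If $K\cap X$ were nonempty, it would therefore contain a cycle of honest women, contrary to Step 1.

\emph{Step 4: In $H(\succ,\mu)$, every woman of $K\cup Y$ has an arc into $K\cup Y$.} First let $y\in Y$. She is honest, and $\alpha(y)\in M^+$ is her admirer at $(\succ,\mu)$. So her favorite admirer $q$ there satisfies $q\succeq_y\alpha(y)$. If $q\in A$, then $\mu(q)\in K$ by Step 2. Otherwise, admissibility gives $\alpha(q)\succeq_q y\succ_q\mu(q)$, so $\mu(q)\in Y$.

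Now let $y\in K$ and $s=s_\alpha(y)$. Whether or not $y$ is honest, $G(\alpha)$ contains the arc $y\to\alpha(s)$. Hence $\alpha(s)\in K$, and $s\notin M^-$ by Step 3. Thus $y\succ_s\alpha(s)\succeq_s\mu(s)$, so $s$ is an admirer of $y$ at $(\succ,\mu)$. Let $q\succeq_y s$ be her favorite admirer there. If $q\in A\cup M^+$, then $\mu(q)\in K\cup Y$. Otherwise $q$ is honest and $y\succ_q\mu(q)\succeq_q\alpha(q)$. Then $q$ is a suitor of $y$ in $\alpha$, which forces $q=s$. This man is in neither $M^+$ nor $M^-$, so $\mu(q)=\alpha(s)\in K$.

By Step 4, the graph $H(\succ,\mu)$ has a cycle. This contradicts Proposition~\ref{prop:graph}(b).
\end{proof}

\section{Omitted Material from Section~\ref{sec:pair}}

\subsection{Proof of Theorem~\ref{thm:pair}}

\begin{proof}
Assume that truthful reporting is not optimal. Let $\alpha=\alpha_j$ be the outcome computed in Theorem~\ref{thm:main}, and let $p=p_j$. We have $j\geq1$, so $p_0$ is a suitor of $w$ and she is not a root. Take a simple path from $w$ to a root in $G(\alpha)$. Write its first arc as $w\to\alpha(t)$, and let $P$ be the rest of the path, starting at $\alpha(t)$. All women on $P$ are honest.

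If $p\succ_w t$, let $w$ promote $t$ to the position just below $p$. Otherwise, let her promote $p$ to the position just above $t$. Her list $\succ^*_w$ is inconspicuous, and in both cases
\begin{equation}\label{eq:list}
p\succ^*_w t\qquad\text{and}\qquad t\succeq^*_w q\ \text{ for every man $q$ with }p\succ_w q.
\end{equation}
The list of $m$ depends on $t$. In each case below, $\succ^*$ denotes the resulting profile, which is found in $\O(n^2)$ time.

\medskip
\noindent\textbf{Case I} ($t\neq m$). Let $m$ move $u$ to the top of his list. The admirers at $(\succ^*,\alpha)$ are then exactly the suitors in $\alpha$. By admissibility, \eqref{eq:best}, and \eqref{eq:list}, the matching $\alpha$ is stable with respect to $\succ^*$, and $t$ is the favorite admirer of $w$ under $\succ^*_w$. So $H(\succ^*,\alpha)$ is obtained from $G(\alpha)$ by deleting all arcs leaving $w$ except $w\to\alpha(t)$. In this graph $w$ reaches a sink, and by Lemma~\ref{lem:notrap} so does every woman. Hence $\DA(\succ^*)=\alpha$, which is $m$-stable by Theorem~\ref{thm:main}.

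\medskip
\noindent\textbf{Case II} ($t=m$). Here $P$ starts at $u$. Let $m$ move $w$ to the top of his true list.

\emph{Step 1: $P$ is present under truthful reporting.} Let $Q$ be the path from $u$ to a sink in the acyclic graph $H(\succ,\mu)$. No arc of $Q$ enters $u$, so no woman on $Q$ has $m$ as her favorite admirer. Thus every arc of $Q$ has the form $y\to\mu(s_\mu(y))$, and $Q$ is a path to a root in $G(\mu)$.

Apply Lemma~\ref{lem:persist} to $\alpha_0\succeq_M\mu$. Since $B=\emptyset$, Lemma~\ref{lem:chain} shows that no woman blocks $\alpha_0$ with an honest man. If some woman on $Q$ had different partners in $\alpha_0$ and $\mu$, then by Lemma~\ref{lem:persist}(a) so would all later women on $Q$. This is impossible for the final root. So all women on $Q$ have the same partners in $\alpha_0$ and $\mu$, and by Lemma~\ref{lem:persist}(b), $Q$ is a path to a root in $G(\alpha_0)$.

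Next, apply Lemma~\ref{lem:persist}(c) to $\alpha_0\succeq_M\alpha$. It shows that $P$ is also a path from $u$ to a root in $G(\alpha_0)$, and that its women have the same partners in $\alpha_0$ and $\alpha$. An honest woman has no arc if she is a root and exactly one arc otherwise. As all women on $P$ are honest, it follows that $P=Q$. In particular, the women on $P$ have the same partners in $\mu$ and $\alpha$.

\emph{Step 2: A matching that is stable for both profiles.} Let $\gamma$ give each man the worse of his partners in $\mu$ and $\alpha$. By Lemma~\ref{lem:split}, $\gamma$ is a matching that gives each woman the better of her two partners. In particular, $\gamma(w)=p$ and $\gamma(m)=u$.

The admirers of a woman $y$ at $(\succ,\gamma)$ are her admirers at $(\succ,\mu)$ together with her suitors in $\alpha$. She ranks the former below $\mu(y)$. She ranks the latter below $\alpha(y)$, by admissibility or by \eqref{eq:best}. So $\gamma$ is stable with respect to $\succ$.

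The admirers at $(\succ^*,\gamma)$ are the same, except that $m$ is now certainly an admirer of $w$. By \eqref{eq:list}, $\gamma$ is stable with respect to $\succ^*$, and $H(\succ^*,\gamma)$ contains the arc $w\to u$.

\emph{Step 3: The outcome.} Let $y\to y'$ be an arc of $P$. By Step 1, the man $\gamma(y')=\mu(y')=\alpha(y')$ is both the favorite admirer of $y$ at $(\succ,\mu)$ and her favorite suitor in $\alpha$. So he is her favorite admirer at $(\succ^*,\gamma)$. The last woman on $P$ has no admirers of either kind. Therefore $w$ and $u$ reach a sink in $H(\succ^*,\gamma)$. By Proposition~\ref{prop:graph}(a), the outcome $\delta=\DA(\succ^*)$ has $\delta(w)=p$ and $\delta(u)=m$. The manipulation is feasible and optimal.

It remains to show that $\delta$ is stable with respect to $\succ$. Every woman whom $m$ truly prefers to $u$ is also above $u$ in his report. So a true blocking pair with an honest woman would block $\delta$ under $\succ^*$, which is impossible. Finally, Proposition~\ref{prop:da} and $\delta(m)=\gamma(m)$ give $\delta\succeq_M\gamma$. Since $\delta(w)=\gamma(w)$, a man who blocks $\delta$ with $w$ would also block $\gamma$ with her, contrary to Step 2.
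\end{proof}

\section{Omitted Material from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We use the block sensitivity method of \citet{N91}. Let $n=2k+2$. (For odd $n$, add a man and a woman who rank each other first and whom everyone else ranks last.) The men are $m,h_0,\dots,h_k,d_1,\dots,d_k$. The women are $u,g_0,\dots,g_k,c_1,\dots,c_k$, with $w=g_0$. The base profile $\succ$ is
\[
\begin{array}{rl@{\qquad}rl}
m: & u\ \cdots & u: & d_1\ \dots\ d_k\ \ m\ \cdots\\
h_i\ (i<k): & g_i\ \ c_1\ \dots\ c_k\ \ g_{i+1}\ \cdots & w: & h_k\ \ m\ \ h_0\ \cdots\\
h_k: & g_k\ \ w\ \cdots & g_i\ (i\geq1): & h_{i-1}\ \ h_i\ \cdots\\
d_j: & c_j\ \ u\ \cdots & c_j: & L_j\ \ d_j\ \ h_0\ \dots\ h_{k-1}\ \ m
\end{array}
\]
Here $L_j$ is a fixed ordering of the $k$ men $h_k$ and $d_\ell$ with $\ell\neq j$. For $0\le i<k$ and $1\le j\le k$, obtain $\succ^{ij}$ by swapping $h_i$ with the man in position $i+1$ of the list of $c_j$. In all these profiles, $\mu$ gives every man his first choice.

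Run Algorithm~\ref{alg:chain} for the pair $(m,w)$. On the base profile, after $w$ rejects $h_0$, each $h_i$ with $i<k$ in turn moves to $g_{i+1}$, and then $h_k$ proposes to $w$. The woman $u$ is a root of $G(\alpha_1)$, so $h_k$ is attainable by \eqref{eq:char}. On $\succ^{ij}$, the man $h_i$ displaces $d_j$, who proposes to $u$. The algorithm stops before a second record, so $w$ cannot improve.

Call a pair of reports \emph{active} if $m$ ranks $w$ above $u$ and $w$ ranks $m$ above $h_0$. Inactive reports have outcome $\mu$: once the honest men have made their first proposals, $m$ is rejected until he reaches $u$. Under active feasible reports, $m$ proposes to $w$, so she does not keep $h_0$. Hence every optimal pair manipulation is active on the base profile and inactive on each $\succ^{ij}$.

The same holds for optimal one-for-all strategies, where $w$ is truthful. On the base profile, the list $(w,u,\dots)$ gives $h_k$ to $w$ and $u$ to $m$, so an inactive strategy is not optimal. On $\succ^{ij}$, an active strategy with which $m$ keeps $u$ would give $w$ a man above $m$ and hence above $h_0$, which is impossible.

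The profile $\succ^{ij}$ differs from the base profile in the answers to four probes, and these sets of probes are disjoint for different $(i,j)$. The algorithm's output is active with probability at least $2/3$ on the base profile and at most $1/3$ on $\succ^{ij}$. With the same random bits, the two executions agree until one of the four probes is made. So on the base profile it makes one of them with probability at least $1/3$. Summing over $(i,j)$ gives at least $k^2/3$ probes in expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
The reported lists are a certificate, so the problem is in NP. We reduce from \textsc{Clique}. Let $(V,E)$ be a simple graph with a fixed order on $E$, let $k\geq2$, and put $\ell=\binom{k}{2}$.

\emph{Construction.} The honest men are $a$, $p$, $h_v$ for $v\in V$, and $c_1,\dots,c_\ell$. The accomplices are $f$, $g$, $x_v$ for $v\in V$, $r_1,\dots,r_k$, and $b_e$ for $e\in E$. For each man $q$ there is one woman $\bar q$, called his \emph{home}. The beneficiary is $w=\bar a$. The men's lists begin as follows and are completed arbitrarily.
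\[
\begin{array}{rl}
a: & \bar a,\ \text{all women other than }\bar a,\bar p,\bar f,\ \text{then }\bar p\\
p: & \bar p,\ \bar a\\
h_v: & \bar x_v,\ \text{all }\bar b_e\text{ with }v\in e,\ \text{then }\bar h_v\\
c_i: & \text{all }\bar b_e\text{ in the order of }E,\ \text{then }\bar f,\ \bar c_i\\[3pt]
f: & \bar f\\
g: & \text{all women other than }\bar a,\bar p,\bar g,\ \text{then }\bar g\\
x_v: & \bar r_1,\dots,\bar r_k,\ \bar x_v\\
r_i: & \text{all }\bar h_v,\ \text{then }\bar r_i\\
b_e: & \bar c_1,\dots,\bar c_\ell,\ \bar b_e
\end{array}
\]
The list of $\bar a$ begins with $p,a$, and the list of $\bar p$ begins with $a,p$. Every other woman $\bar q$ ranks $q$ first, $g$ second (if $q\neq g$), and $a$ last. After $g$, the list of $\bar b_e$ continues with the two men $h_v$ with $v\in e$, and then $c_1,\dots,c_\ell$. All remaining positions are arbitrary.

Consider the matching in which every man is at home. The women $\bar a$, $\bar p$, and $\bar g$ have no admirers. Every other woman has her first choice and points to $\bar g$ in the runner-up graph. By Proposition~\ref{prop:graph}, this matching is $\mu$.

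\emph{From a clique to a manipulation.} Let $C$ be a clique of size $k$. Define $\beta$ as follows.
\begin{itemize}
\item Match $a$ with $\bar p$, and $p$ with $\bar a$.
\item If $v$ is the $i$th vertex of $C$, match $h_v$ with $\bar x_v$, $x_v$ with $\bar r_i$, and $r_i$ with $\bar h_v$.
\item If $e$ is the $i$th edge of $C$ in the order of $E$, match $c_i$ with $\bar b_e$, and $b_e$ with $\bar c_i$.
\end{itemize}
All other men stay at home. No accomplice is worse off than in $\mu$.

No honest man is in a blocking pair. Every woman whom $a$ prefers to $\bar p$ either ranks him last or has her first choice. Every woman whom $p$ or some $h_v$ prefers to his partner has her first choice. Every woman whom $c_i$ prefers to his partner has her first choice or some $c_{i'}$ with $i'<i$. Note also that no honest man prefers $\bar f$ to his partner.

Let $w$ report $(p,f,\dots)$, let $f$ report $(w,\bar f,\dots)$, and let every other accomplice report his partner in $\beta$ first. Then $\beta$ is stable with respect to the reports, and its runner-up graph contains the arc $w\to\bar f$, where $\bar f$ is a sink. By Proposition~\ref{prop:graph}(a), \DA{} matches $w$ with $p$ and $f$ with $\bar f$. By Proposition~\ref{prop:da}, every other accomplice gets his partner in $\beta$. So $w$ improves and no accomplice is worse off.

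\emph{From a manipulation to a clique.} Let $\beta$ be an outcome as in the statement. No two honest agents block $\beta$. Since $w$ improves, $\beta(w)=p$. Since $(p,\bar p)$ does not block, $\beta(\bar p)=a$. Hence every woman other than $\bar f$ has $a$ or $p$ as an admirer. The runner-up graph for the reported profile is acyclic and so has a sink, which must be $\bar f$. Also $\beta(f)=\bar f$, because $f$ is not worse off. Thus every $c_i$ has a partner whom he prefers to $\bar f$, that is, some $\bar b_e$. Let $E'$ be the set of these $\ell$ edges.

The men $b_e$ with $e\in E'$ are not at home and are not worse off, so they take all of $\bar c_1,\dots,\bar c_\ell$. Every other man $b_e$ must then be at home. In particular, no $h_v$ is matched with any $\bar b_e$.

Now let $v$ be an endpoint of some $e\in E'$. The woman $\bar b_e$ prefers $h_v$ to her partner, so $h_v$ has a partner whom he prefers to her. The only possibility left is $\bar x_v$. Then $x_v$ is not at home, so he is matched with one of $\bar r_1,\dots,\bar r_k$. The $\binom{k}{2}$ edges of $E'$ therefore have at most $k$ endpoints, and they form a clique of size $k$.
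\end{proof}

\end{document}
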